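\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ccap}{\mathsf{cap}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cavg}{C_{\mathrm{avg}}}

\begin{document}

\title{A short proof of the capacity bound for dynamical storage systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elishco and Barg studied storage networks with random node failures in which the repair bandwidth is constrained only on average. In their fixed-cost model, node storage is unlimited, $n_1\ge2$ nodes have bandwidth $\beta_1$, another $n_2\ge2$ nodes have bandwidth $\beta_2\le\beta_1$, and the file is read from any $k>n_1$ nodes. Their main result is a lower bound on the increase of capacity over the static model. We give a short proof of this result based on one explicit repair protocol and a count of the edges in a cut. Under the standing assumption of their paper, the protocol yields an increase of at least $n_1(k-n_1)(\beta_1-\beta_2)/2$, which implies their bound. We also show that the assumption can be removed if repairs may depend on future failures, as their definition of capacity permits.
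\end{abstract}

\section{Introduction}

The tradeoff between file size and repair traffic in distributed storage was described by Dimakis et al.\ \cite{DGWWR} in terms of cuts in an information flow graph. Akhlaghi et al.\ \cite{AKG} extended this analysis to two classes of helper nodes that transmit different amounts of data, and Ernvall et al.\ \cite{EEHP} treated general heterogeneous systems. In these works the amounts transmitted are parameters of the system.

Elishco and Barg \cite{EB} let the nodes fail at random and limited only the long-run average amount sent by each node. Suppose that $n_1$ of the $n=n_1+n_2$ nodes have budget $\beta_1$, the others have budget $\beta_2$, and the file must be readable from any $k$ nodes. Put $a=k-n_1$ and $\delta=\beta_1-\beta_2$, and let $C$ be the static capacity. The main result of \cite{EB} states that, for $n_1,n_2\ge2$ and $a\ge1$, almost surely
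\begin{equation}\label{eq:EB}
\ccap\ \ge\ C+\frac{\delta}{2}\,\max\Big\{\frac{an_1}{n}\Big(a+1+\frac{n_1-1}{n-1}(a-1)\Big),\ \frac{n_1n_2}{n}\Big\}.
\end{equation}
The first term is \cite[Thm.~4]{EB}, and the second is \cite[Thm.~3]{EB} with the best choice of its parameter. Both are stated under an assumption that is in force throughout that paper, reproduced below as \eqref{eq:A}.

The proof of the first bound in \cite{EB} has three stages. An adaptive rescaling of the transmissions relates the capacity to the time average of a minimum cut. A mixing theorem for card shuffles turns this into an average over permutations. The latter is then estimated by dynamic programming, a pairing of permutations, and hypergeometric sums. The second bound is derived from a separate protocol. We are not aware of another proof of \eqref{eq:EB}.

In this note we obtain both bounds without any of these stages. Each helper sends an extra amount whenever a high-bandwidth node is repaired, and pays for it by a uniform reduction of all its transmissions. This makes \emph{every} cut large enough, so cuts need not be averaged and the worst one need not be found. We use only the law of large numbers and the fact that every finite pattern of failures eventually occurs.

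The idea of letting transmissions depend on the class of the failed node comes from \cite[Sec.~III-A]{EB}. Our Lemma~\ref{lem:cut} is the usual cut argument of \cite{DGWWR} and \cite[Thm.~8]{EEHP}, and we include its proof. The new ingredient is the choice of weights \eqref{eq:w}. In coding terms it superposes two known schemes, the repair-by-transfer code of Shah et al.\ \cite{SRKR} and the hybrid of replication and erasure coding of Rodrigues and Liskov \cite{RL}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:fixed} proves \eqref{eq:EB}. Section~\ref{sec:ext}, which is not needed for that proof, realizes the protocol by an explicit code and removes assumption \eqref{eq:A} by means of a noncausal protocol.

\section{Model Definition}\label{sec:model}

This section recalls the definitions of \cite{EB} and describes the cuts of the protocols that we use.

\subsection{Failures and repairs}

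Let $V$ be a set of $n$ nodes with unlimited storage, and let $\beta(v)$ be the budget of node $v$. Failures are driven by independent Poisson processes of equal rate, so the successive failed nodes $s_1,s_2,\dots$ are independent and uniform on $V$.

A \emph{weight function} $h$ specifies the amount $h_j(v)\ge0$ that $v$ sends for the $j$th repair, with $h_j(s_j)=0$. As usual, amounts are real numbers. We call
\[
\limsup_{l\to\infty}\frac1l\sum_{j=1}^l h_j(v)
\]
the \emph{traffic} of $v$, and call $h$ \emph{admissible} if the traffic of each $v$ is at most $\beta(v)$. The static weight function is $h^*_j(v)=\beta(v)$ for $v\ne s_j$. Its traffic is almost surely $\frac{n-1}{n}\beta(v)$.

The information flow graph $\cX_0$ consists of a source joined by edges of infinite weight to an initial \emph{copy} of each node. These copies are \emph{active}. To form $\cX_j$ from $\cX_{j-1}$, retire the active copy of $s_j$ and add a new active copy of $s_j$. It receives an edge of weight $h_j(v)$ from the active copy of each $v\ne s_j$. Retired copies stay in the graph. (Since storage is unlimited, we have merged the repair center of \cite{EB} with the copy that it creates.)

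\subsection{Cuts and network capacity}

Let $D$ be a set of $k\le n$ active copies in $\cX_j$. A \emph{cut} for $D$ is a set $T\supseteq D$ of copies, and its weight is the total weight of the edges entering $T$. As in \cite{DGWWR,EB}, the file size $\ccap_h$ supported by $h$ is the infimum of these weights over all $j$, $D$ and $T$. The \emph{capacity} for a given failure sequence is
\[
\ccap=\sup\{\ccap_h: h\text{ is admissible}\}.
\]

Let $C_j(D)$ be the least weight under $h^*$ of a cut for $D$ that contains only active copies \cite[Def.~4]{EB}. The static capacity $C$ is the minimum of $C_j(D)$ over all $j$, $D$ and all failure sequences. Let $\Cavg$ be the time average of $\min_D C_j(D)$. The standing assumption \cite[Eq.~(3)]{EB} reads
\begin{equation}\label{eq:A}
|C_j(D)-\Cavg|\le\sum_{v\in B}\beta(v)\qquad\text{for all $j$, all $D$, and all $B\subseteq V$ with $|B|=n-k$}.
\end{equation}
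We use it only at times when every node has already failed, and the value of $\Cavg$ will play no role.

\subsection{Stationary protocols}

A \emph{stationary protocol} is a weight function of the form $h_j(u)=w(u,s_j)$, where $w\ge0$ is fixed and $w(u,u)=0$. For instance, $h^*$ is given by $w^*(u,v)=\beta(u)$ for $u\ne v$. By the law of large numbers, the traffic of $u$ is almost surely $\frac1n\sum_v w(u,v)$.

Let $x=(x_1,\dots,x_k)$ be a list of distinct nodes. Its \emph{links} are the pairs $(u,x_\ell)$ with $1\le\ell\le k$ and $u\notin\{x_1,\dots,x_\ell\}$. Write $w(x)$ for the sum of $w$ over the links. The number of links is
\[
K=\sum_{\ell=1}^k(n-\ell)\le\binom n2 .
\]

\begin{lemma}\label{lem:cut}
Let $w$ be a stationary protocol.

(a) Every cut has weight at least $\min_x w(x)$.

(b) Suppose that the last $n$ failures up to time $j$ are of distinct nodes and begin with $x_1,\dots,x_k$. Let $D$ be the set of active copies of $x_1,\dots,x_k$. Then the least weight of a cut for $D$ that contains only active copies is $w(x)$.
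\end{lemma}

\begin{IEEEproof}
(a) A cut $T$ of finite weight contains no initial copy, and it contains copies of at least $k$ distinct nodes. Order these nodes by the creation time of their earliest copy in $T$, and let $x_1,\dots,x_k$ be the first $k$. When that copy of $x_\ell$ was created, the active copy of each $u\notin\{x_1,\dots,x_\ell\}$ was outside $T$. Thus each link of $x$ gives a distinct edge of the same weight entering $T$.

(b) The edges into the active copy of $x_\ell$ come either from $D$ or from retired copies, and the latter correspond to the links $(u,x_\ell)$. These edges enter every cut made of active copies, and no other edges enter the cut $T=D$.
\end{IEEEproof}

\section{The Fixed-Cost Model}\label{sec:fixed}

Let $V=U\cup L$ be a partition with $|U|=n_1$ and $|L|=n_2$. The budget is $\beta_1$ on $U$ and $\beta_2$ on $L$, where $\beta_1\ge\beta_2>0$. As in \cite{EB}, we assume that $n_1,n_2\ge2$ and $a=k-n_1\ge1$. Recall that $\delta=\beta_1-\beta_2$.

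For the static protocol,
\[
w^*(x)=K\beta_2+\delta\sum_{\ell=1}^k|U\setminus\{x_1,\dots,x_\ell\}|.
\]
The $\ell$th term of the sum is at least $\max\{n_1-\ell,0\}$, with equality for all $\ell$ if $x$ lists $U$ first. Lemma~\ref{lem:cut} therefore gives the known value\footnote{The formula printed in \cite[Lemma~7]{EB} is smaller than \eqref{eq:C} by $n_2\beta_2$, while \cite[Example~3]{EB} agrees with \eqref{eq:C}. Our results imply \eqref{eq:EB} with either value.} \cite{AKG}
\begin{equation}\label{eq:C}
C=K\beta_2+\frac{n_1(n_1-1)}2\,\delta .
\end{equation}

\begin{theorem}\label{thm:main}
In the fixed-cost model, assume either \eqref{eq:A} or
\begin{equation}\label{eq:B}
k<n\quad\text{and}\quad kn_1\delta\le(n-1)^2\beta_2 .
\end{equation}
Then almost surely
\begin{equation}\label{eq:main}
\ccap\ \ge\ C+\frac{an_1}{2}\,\delta ,
\end{equation}
and in particular \eqref{eq:EB} holds. The bound is achieved by a stationary protocol in which no node has more traffic than under $h^*$.
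\end{theorem}

The proof rests on two lemmas. The first gives the protocol, and the second shows that \eqref{eq:A} keeps its weights nonnegative.

\subsection{A protocol that raises every cut}

The static cut is smallest when the nodes of $U$ come first, because their surplus bandwidth is then counted on few links. We correct this by counting the surplus of a node on its incoming links as well. The argument works for arbitrary budgets.

\begin{lemma}\label{lem:protocol}
Let $k<n$. Put $\beta_0=\min_v\beta(v)$, $\delta_v=\beta(v)-\beta_0$ and $\Delta=\sum_v\delta_v$, and suppose that
\[
b:=\beta_0-\frac{k\Delta}{(n-1)^2}\ge0 .
\]
Then the stationary protocol
\begin{equation}\label{eq:w}
w(u,v)=b+\delta_u+\frac{k}{n-1}\,\delta_v\qquad(u\ne v)
\end{equation}
supports a file of size $Kb+k\Delta$ for every failure sequence. Almost surely, the traffic of each node $u$ is at most $\frac{n-1}n\beta(u)$.
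\end{lemma}

\begin{IEEEproof}
The claim about traffic follows from
\[
\sum_{v\ne u}w(u,v)\le(n-1)(b+\delta_u)+\frac{k\Delta}{n-1}=(n-1)\beta(u).
\]
Now fix a list $x$ and expand $w(x)$ using \eqref{eq:w}. The coefficient of $b$ is $K$. A node $u$ outside $x$ is the sender on $k$ links, so the coefficient of $\delta_u$ is $k$. A node $u=x_\ell$ is the sender on $\ell-1$ links and the receiver on $n-\ell$ links. Since $k\le n-1$, the coefficient of $\delta_u$ is then
\[
(\ell-1)+(n-\ell)\frac k{n-1}\ \ge\ (n-1)\frac k{n-1}=k .
\]
Hence $w(x)\ge Kb+k\Delta$, and Lemma~\ref{lem:cut}(a) completes the proof.
\end{IEEEproof}

\subsection{The bound on $\ccap$}

\begin{lemma}\label{lem:AB}
In the fixed-cost model with $\delta>0$, assumption \eqref{eq:A} almost surely implies \eqref{eq:B}.
\end{lemma}

\begin{IEEEproof}
Choose $A\subseteq L$ with $|A|=a$. Let $x$ list $U$ and then $A$, and let $x'$ be obtained by exchanging these two blocks. The exchange reverses the $an_1$ links between $A$ and $U$ and preserves the others, so $w^*(x')-w^*(x)=an_1\delta$.

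Almost surely, every ordering of $V$ occurs as a run of $n$ consecutive failures. By Lemma~\ref{lem:cut}(b), both $w^*(x)$ and $w^*(x')$ then occur among the values $C_j(D)$. Applying \eqref{eq:A} to each of them with $B=L\setminus A$, we get
\begin{equation}\label{eq:spread}
an_1\delta\le2(n-k)\beta_2 .
\end{equation}
Thus $k<n$. Since $a\ge1$ and $n\ge4$, we also get $kn_1\delta\le2k(n-k)\beta_2\le\frac{n^2}2\beta_2\le(n-1)^2\beta_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If $\delta=0$, use $h^*$ and Lemma~\ref{lem:cut}(a). Otherwise, by Lemma~\ref{lem:AB} we may assume \eqref{eq:B}, so Lemma~\ref{lem:protocol} applies with $\beta_0=\beta_2$ and $\Delta=n_1\delta$. Using $K\le\binom n2$ and then $k\le n-1$, we find that almost surely
\[
\ccap\ \ge\ K\beta_2+kn_1\delta\Big(1-\frac K{(n-1)^2}\Big)
\ \ge\ K\beta_2+\frac{n_1\delta}2\cdot\frac{k(n-2)}{n-1}
\ \ge\ K\beta_2+\frac{n_1(k-1)}2\,\delta .
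\]
By \eqref{eq:C} and $k-1=(n_1-1)+a$, this is \eqref{eq:main}. Finally, both terms of the maximum in \eqref{eq:EB} are at most $an_1$, because
\[
a+1+\frac{n_1-1}{n-1}(a-1)\le a+n_1\le n\qquad\text{and}\qquad \frac{n_2}n\le1\le a .
\]
This proves \eqref{eq:EB}.
\end{IEEEproof}

\begin{example}
Take $n=20$, $k=13$, $n_1=10$, $\beta_1=2$ and $\beta_2=1$, as in \cite[Example~3]{EB}. Then $K=169$, $C=214$, and the right-hand side of \eqref{eq:EB} is about $217.7$. Condition \eqref{eq:B} holds, although \eqref{eq:spread}, and hence \eqref{eq:A}, fails. Theorem~\ref{thm:main} gives $\ccap\ge229$, and Lemma~\ref{lem:protocol} gives $\ccap>238.1$. For comparison, the upper bound in \cite[Lemma~3]{EB} evaluates to $169\cdot1.5=253.5$ (it is misprinted as $235.5$ in that example).
\end{example}

\section{Extensions: Explicit Codes and Unrestricted Budgets}\label{sec:ext}

\subsection{A code with exact repair}

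The file size in Lemma~\ref{lem:protocol} can be reached without appealing to network coding. The integrality conditions below can be met for any rational budgets by changing the unit of data.

\begin{proposition}\label{prop:code}
Under the hypotheses of Lemma~\ref{lem:protocol}, suppose that $b$ and all the numbers $\delta_v/(n-1)$ are integers. Over any sufficiently large finite field there is a linear code that stores $Kb+k\Delta$ symbols, can be read from any $k$ nodes, and repairs any node $v$ exactly by downloading $w(u,v)$ symbols from each $u\ne v$.
\end{proposition}

\begin{IEEEproof}
Store $Kb$ symbols as in \cite{SRKR}. Namely, encode them by an MDS code of length $\binom n2b$, assign $b$ coded symbols to each pair of nodes, and store these at both nodes of the pair. Any $k$ nodes hold $Kb$ distinct coded symbols, and a repair takes $b$ symbols from each helper.

For each node $u$, store a further $k\delta_u$ symbols as in \cite{RL}. Node $u$ keeps all of them. In addition, split them into $n-1$ equal stripes, encode each stripe by an $[n-1,k]$ MDS code, and give each of the other nodes one coordinate of every stripe. Any $k$ nodes can recover these symbols. If $v\ne u$ fails, then $u$ sends it its $\delta_u$ symbols. If $u$ fails, order the other nodes cyclically and read stripe $i$ from the $k$ consecutive nodes starting at the $i$th. Each helper then sends $k\delta_u/(n-1)$ symbols. Adding up the transmissions gives \eqref{eq:w}.
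\end{IEEEproof}

\subsection{Removing the assumption}

The supremum defining $\ccap$ is taken separately for each failure sequence, so $h_j$ may depend on later failures. With this freedom, \eqref{eq:EB} needs neither \eqref{eq:A} nor \eqref{eq:B}. The idea is that two nodes of $U$ share responsibility for a part of the file, which is always kept by the one that will survive longer.

\begin{theorem}\label{thm:free}
In the fixed-cost model with arbitrary $\beta_1\ge\beta_2>0$, almost surely
\[
\ccap\ \ge\ C+\frac{(a+1)n_1}2\,\delta .
\]
The bound is achieved by a weight function that depends on future failures. If $k<n$, no node has more traffic than under $h^*$.
\end{theorem}

\begin{IEEEproof}
We may assume that every node fails infinitely often. Fix a pair $P\subseteq U$. Let $\kappa_j$ be the member of $P$ that is \emph{not} the first to appear in $s_j,s_{j+1},\dots$. Then $\kappa_j\ne s_j$, and $\kappa_{j+1}$ is either $\kappa_j$ or $s_j$. Define $h^P$ as follows. In the $j$th repair, node $\kappa_j$ sends $\delta/2$ if $\kappa_{j+1}=\kappa_j$ and $k\delta/2$ otherwise. The other nodes send nothing.

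We claim that every cut $T$ in $\cX_m$ that avoids the initial copies has weight at least $k\delta/2$ under $h^P$. For $j\le m$, let $y_j$ be the copy of $\kappa_j$ that is active just before the $j$th failure. The copy $y_1$ is initial, and for $j<m$ either $y_{j+1}=y_j$ or there is an edge $y_j\to y_{j+1}$ of weight $k\delta/2$. If some $y_j$ lies in $T$, one of these edges enters $T$. Otherwise, each of the $k$ copies in $D$ receives an edge of weight at least $\delta/2$ from some $y_j\notin T$. This proves the claim.

For $u\in P$, we have $\Pr(\kappa_j=u)=\frac12$. The event $\kappa_j=u\ne\kappa_{j+1}$ means that $s_j$ is the other member of $P$ and that the next failure in $P$ is $u$, so it has probability $\frac1{2n}$. Moreover, $h_j^P(u)$ is a fixed bounded function of $(s_j,s_{j+1},\dots)$. By Birkhoff's ergodic theorem, the traffic of $u$ under $h^P$ almost surely equals its mean,
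\[
\frac\delta2\Big(\frac12+\frac{k-1}{2n}\Big)=\frac{n+k-1}{4n}\,\delta .
\]

Arrange $U$ in a cycle and take its $n_1$ consecutive pairs (for $n_1=2$, take the same pair twice). Let $h$ be the sum of the corresponding $h^P$ and the stationary protocol with constant weight $\beta_2$. Nodes of $L$ have traffic $\frac{n-1}n\beta_2$. Each node of $U$ lies in two pairs, so its traffic is $\frac{n-1}n\beta_2+\frac{n+k-1}{2n}\delta$. This is at most $\beta_1$, and at most $\frac{n-1}n\beta_1$ if $k<n$. By the claim and Lemma~\ref{lem:cut}(a), every cut has weight at least $K\beta_2+n_1k\delta/2$. By \eqref{eq:C}, this is the stated bound.
\end{IEEEproof}

\begin{remark}
For stationary protocols, some restriction on the budgets is necessary. Let $U=\{u_1,u_2\}$ and $k=n-2$. Consider a list beginning with $u_1,u_2$, a list beginning with $u_2,u_1$, and a list of $L$. No link with sender in $U$ belongs to two of these lists. By Lemma~\ref{lem:cut}(b), an admissible stationary protocol almost surely satisfies $3\,\ccap_h\le2n\beta_1+3n^2\beta_2$. The right-hand side of \eqref{eq:EB} is at least $(n-7)\delta$, which exceeds this bound on $\ccap_h$ when $n>21$ and $\beta_2/\beta_1$ is small enough.
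\end{remark}

\section{Concluding Remarks}

We derived the fixed-cost capacity bounds of \cite{EB}, under the assumptions of that paper, from the single protocol \eqref{eq:w}. Subject to the condition $b\ge0$, Lemma~\ref{lem:protocol} and Proposition~\ref{prop:code} also cover any number of bandwidth classes and provide explicit codes, two directions raised in \cite{EB}. We have not revisited the estimates of $\Cavg$ in that paper, nor its results on networks with memory or unequal failure probabilities. Our bounds do not determine the capacity, and it would be of interest to find the largest file size attainable by causal protocols.

\end{document}
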